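# Asynchronous Accelerated Stochastic Gradient Descent with Frequent Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated, variance-reduced stochastic gradient descent (SGD) can be run on many asynchronous workers. Existing guarantees, including that of Meng *et al.* for AASGD, control the effect of the delay $\tau$ through the largest feature frequency. One frequent feature removes the benefit of sparsity, and the best known bounds then pay $\tau\sqrt\kappa$ for the delay, where $\kappa$ is the condition number. We show that $k$ frequent features need only cost an additive $\tau k$. For $n$ arbitrary smooth convex components and $m$ coordinate blocks, our algorithm converges linearly and uses
$$\tilde O\Big(nm+m\sqrt{n\kappa}+\tau\min_{k\ge0}\big\{1+k+\sqrt{\Delta_{k+1}\kappa}\big\}\Big)$$
partial gradients when $\tau\le nm$. Here $\Delta_j$ is the $j$-th largest frequency. If a sample has $\omega$ features on average, the last term is $\tilde O(\tau(\omega\kappa)^{1/3})$. More generally, the $k$ exceptional directions may be unknown, and in that setting we prove that the dependence on the delay is optimal up to logarithms. Our bounds count gradient evaluations, not the master's arithmetic.

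## 1 Introduction

Many learning tasks lead to the empirical risk minimization problem
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where each $f_i$ is convex and $L$-smooth and $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$. The coordinates are split into $m$ blocks, and a *partial gradient* is one block of one $\nabla f_i$.

[Meng *et al.*, 2016] proposed asynchronous accelerated SGD (AASGD) for this problem. Their main theorem gives linear convergence under delays of at most $\tau$, provided that the largest feature frequency $\Delta$ satisfies $\sqrt\Delta<\min\{\mu,1/4\}$. It yields a square root speedup for $\tau<\Delta^{-1/8}/4$.

Later analyses have much better rates, but they measure sparsity by the same maximum, which is rarely small. [Zhou *et al.*, 2021] report $\Delta=0.42$ for *rcv1* and $\Delta=0.93$ for *news20*, and ask for a finer analysis. An intercept gives $\Delta=1$.

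This raises the question of whether a few frequent features really limit the number of useful workers. We show that they do not. Suppose that $F$ is $\ell$-smooth along some subspace of codimension $k$, for instance the one obtained by fixing the $k$ most frequent features. We design an algorithm, *AASGD with cuts* (AASGD-C), that does not need to know this subspace.

First, we prove that AASGD-C has the accelerated sequential complexity $nm+m\sqrt{n\kappa}$, and that a delay $\tau\le nm$ adds only $\tau(k+\sqrt{\ell/\mu})$, up to logarithms. No smallness condition is placed on $\Delta$, and the delays may depend on the samples. The components need not be quadratic, twice differentiable, or generalized linear. When samples have few features, the exponent of $\kappa$ in the delay term drops from $1/2$ to $1/3$.

Second, we prove that no randomized algorithm has a better delay term under this assumption, up to logarithms.

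As in [Meng *et al.*, 2016], complexity means the number of partial gradients. Our master also computes the mean and covariance of an explicit log-concave density. We treat this computation as exact and do not count it, so we make no claim about practical running time.

Section 2 reviews earlier work. Section 3 describes AASGD-C, and Section 4 analyzes it. Section 5 gives examples, and Section 6 concludes.

## 2 Backgrounds

### 2.1 SGD and its Acceleration Methods

For a mini-batch $I$, let $f_I$ be the average of its components. We build on three known techniques.

**Variance Reduction:** SVRG [Johnson and Zhang, 2013] stores the full gradient at a snapshot $p$ and estimates $\nabla F(y)$ by $\nabla f_I(y)-\nabla f_I(p)+\nabla F(p)$. Pulling $y$ towards $p$ makes this estimate compatible with acceleration [Allen-Zhu, 2017]. We refresh $p$ at random times, as in [Kovalev *et al.*, 2020].

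**Acceleration by Optimism:** Accelerated rates can be obtained by averaging the points of an online learner that uses the last gradient to predict the next one [Cutkosky, 2019; Joulani *et al.*, 2020]. Our learner uses exponential weights with a Gaussian prior; see [van der Hoeven *et al.*, 2018].

**Cutting Planes:** The center of gravity method [Levin, 1965; Newman, 1965] pays for the dimension instead of the condition number. We use soft cuts near the center of gravity. They are taken along differences of successive gradients, the directions in which the r-algorithm of [Shor, 1985] dilates space.

### 2.2 Existing Convergence Analysis

First, consider asynchronous methods, with logarithms omitted. For $m=1$, [Fang *et al.*, 2018] obtain the complexity $n+\tau\sqrt{n\kappa}$, with $1+\Delta\tau$ in place of $\tau$ for sparse data. [Zhou *et al.*, 2021] obtain $n+\sqrt{n\kappa(1+\sqrt\Delta\tau)}$ with lock-free updates. Without delay, $n+\sqrt{n\kappa}$ is optimal for (1) [Woodworth and Srebro, 2016].

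A master can also collect asynchronous results into mini-batches [Tyurin and Richtárik, 2023]. Applying this to the method of [Qian *et al.*, 2021] gives the strongest baseline we know. For $\tau\le nm$ it is
$$nm+m\sqrt{n\kappa}+\tau\sqrt{L_F/\mu},\tag{2}$$
where $L_F\le\Delta L+\mu$ is the smoothness constant of $F$. The last term also appears for delayed momentum methods [Gürbüzbalaban *et al.*, 2026] and in the lower bound of [Arjevani *et al.*, 2020]. To go below it, one must use more than the largest curvature of $F$.

Second, consider methods that exploit a few directions of large curvature. For quadratics, conjugate gradients need $\tilde O(k+\sqrt{\ell/\mu})$ exact gradients when only $k$ eigenvalues exceed $\ell$ [Axelsson and Lindskog, 1986]. [Liu *et al.*, 2023] exploit spectral decay for quadratics and for functions with Lipschitz Hessians. [Bubeck and Lee, 2016] combine first-order steps with cutting planes.

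For general convex sums with $k$ known special variables, [Gladin *et al.*, 2021] run an accelerated method inside a cutting plane method. The two costs then multiply. To our knowledge, the additive bound was not known for general convex components. We obtain it with stochastic gradients, while keeping the first two terms of (2).

## 3 Asynchronous Accelerated SGD with Cuts

There is one master and there are several workers, each with access to all the data. A task is one partial gradient at a point chosen by the master. A worker that returns a result receives a new task at once.

The master works in *rounds*. In each round it prepares a list of tasks and hands them out as workers become free. A component gradient is split into $m$ tasks. Once the list has been handed out, free workers receive duplicates, whose results are ignored but counted in the complexity. The master updates its state when the listed tasks have returned.

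The algorithm has one parameter $K$ besides $L$ and $\mu$. Put
$$\rho=\max\{1,\sqrt{\kappa/n}\},\quad J=2\lceil\log_2\kappa\rceil+11,\quad B=\Big\lceil\frac{360\kappa}{\rho K}\Big\rceil,\quad b=\Big\lceil\frac{576\kappa}{K^2}\Big\rceil,\quad\gamma=2^{-16}.$$
The master keeps a probability density $\pi$ on $\mathbb R^d$, with mean $z$ and covariance $\Sigma$. We write $\langle h,h'\rangle_\pi=h^T\Sigma h'$ and $\|h\|_\pi^2=\langle h,h\rangle_\pi$. We also write $t_+=\max\{t,0\}$ and set $1/0=\infty$. A superscript $+$ marks an updated variable. All samples are independent and uniform on $[n]$.

---

**Algorithm 1** One stage of AASGD-C

**Require:** a point $\tilde x$ and a scale $G>0$.

Set $\vartheta=G/(5K)$. Within this stage, replace each $f_i$ by $u\mapsto f_i(\tilde x+\sqrt{\vartheta/\mu}\,u)/\vartheta$.

Set $x=p=0$, $g=\nabla F(0)$, $\pi=\mathcal N(0,I)$ and $a=\min\{1/K,\ 1/(40\|g\|)\}$.

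**Repeat** the following *trial* until the accepted step sizes sum to at least 32.

1. For *master*: set
$$w=z-4a\Sigma g,\qquad y=\frac{x+\rho ap+aw}{1+\rho a+a}.$$
2. For *workers*: with a fresh mini-batch $I_0$ of size $B$ and fresh mini-batches $I_1,\dots,I_J$ of size $b$, compute
$$v=\nabla f_{I_0}(y)-\nabla f_{I_0}(p)+\nabla F(p),\qquad\hat e_j=\nabla f_{I_j}(y)-\nabla f_{I_j}(x).$$
3. For *master*: say that test $j$ passes if $a\|\hat e_j\|_\pi\le\gamma$.
4. If most tests fail, **reject**. Keep $x,p,g$, and set
$$\pi^+(u)\propto\pi(u)\exp\big(-\tfrac18(a\langle\hat e_1,u-w\rangle)_+\big),\qquad a^+=a/2.$$
5. Otherwise **accept** the pair $(a,y)$. Set $x^+=y$, $g^+=v$ and
$$\pi^+(u)\propto\pi(u)e^{-a\langle v,u\rangle},\qquad a^+=\min\Big\{2a,\ \frac1K,\ \frac1{40\|v\|_{\pi^+}}\Big\}.$$
Independently, with probability $\rho a$, set $p^+=y$ and have the workers compute $\nabla F(y)$. Otherwise keep $p$.

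**Return** the $a$-weighted average of the accepted points $y$, mapped back to the original coordinates.

---

AASGD-C starts from $\tilde x_0$ with $G_0=\|\nabla F(\tilde x_0)\|^2/(2\mu)$, and stops at once if $G_0=0$. Stage $s$ runs Algorithm 1 on $(\tilde x_{s-1},2^{1-s}G_0)$ and returns $\tilde x_s$.

Without rejections, $\pi$ stays Gaussian and the method is an accelerated SVRG. A rejection shows that $\pi$ is too wide in a direction where the gradient changes quickly, and the cut removes mass in that direction. The density remains Gaussian on the orthogonal complement of the cut directions. Its moments are therefore integrals of dimension at most the number of rejections in the stage.

## 4 Convergence Analysis

Let $x^*$ minimize $F$. For a differentiable function $\phi$, write
$$D_\phi(u,x)=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle,\qquad D=D_F.$$

**Assumption 1 (Smoothness):** Each $\nabla f_i$ is $L$-Lipschitz.

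**Assumption 2 (Convexity):** Each $f_i$ is convex, and $F$ is $\mu$-strongly convex.

**Assumption 3 (Exceptional Directions):** There are a number $\ell\ge\mu$ and a subspace $V$ of codimension at most $k$ such that $D(x+h,x)\le\frac\ell2\|h\|^2$ for all $x\in\mathbb R^d$ and $h\in V$.

**Assumption 4 (Bounded Delay):** Between the assignment of a task and the arrival of its result, at most $\tau$ other results arrive.

Assumption 3 excludes no problem, since it always holds with $k=0$ and $\ell=L$. Corollary 4.4 derives better pairs $(k,\ell)$ from sparsity. Throughout, we take
$$K\ge\sqrt{\ell/\mu}+(k+\rho)J.\tag{3}$$
In particular $\rho a\le1$ in Algorithm 1. We use two published facts.

* **Fact A** [Brascamp and Lieb, 1976]. A density proportional to $e^{-\|u\|^2/2-\psi(u)}$, with $\psi$ convex, has covariance at most $I$.
* **Fact B** [Lovász and Vempala, 2007, Section 5]. Marginals of log-concave densities are log-concave. A real log-concave variable $X$ with mean 0 and variance 1 has density at most 1. It satisfies $\Pr(X\ge0)\ge1/e$, $\Pr(X\le0)\ge1/e$ and $\Pr(|X|>t)\le e^{1-t}$.

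We first analyze one stage and the sequential complexity, and then add the delays.

**Theorem 4.1** *Under Assumptions 1–3, run Algorithm 1 on $(\tilde x,G)$, and let $G'=F(\tilde x)-F(x^*)$. Its output $\tilde x^+$ and its number of trials $N$ satisfy*
$$\mathbb EF(\tilde x^+)-F(x^*)\le\frac{G'+G}4,\qquad\mathbb EN\le2^{37}K\Big(1+\frac{G'}G\Big).$$

**Proof:** We work in the rescaled variables. Thus $\mu=1$, $L=\kappa$ and $\ell\le K^2$. Put $\delta(u)=F(u)-F(x^*)$ and $\delta_0=\delta(0)=5KG'/G$. Let $\Pi$ be the orthogonal projection onto $V$. Any finite number of trials has finitely many outcomes, so the one-step expectations below are finite.

*Step 1: The density.* Define
$$\Lambda(h)=\ln\mathbb E_{u\sim\pi}e^{-\langle h,u-z\rangle}.$$
Fact A applies to $\pi$ and to all its linear tilts. Hence $\|h\|_\pi\le\|h\|$ and $0\preceq\nabla^2\Lambda\preceq I$, which gives $0\le\Lambda(h)\le\frac12\|h\|^2$.

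For $X$ as in Fact B, the tail bound gives $\mathbb E|X|^j\le e\,j!$. So for $|t|\le1/7$,
$$\mathbb Ee^{tX}\le1+\frac{t^2}2+\frac{e|t|^3}{1-|t|}\le1+t^2.$$
Thus $\Lambda(h)\le\|h\|_\pi^2$ when $\|h\|_\pi\le1/7$. By convexity, for every $r$,
$$\Lambda(h+r)\le\tfrac12\Lambda(2h)+\tfrac12\Lambda(2r)\le2\|h\|_\pi^2+\|r\|^2\qquad\text{if }\|h\|_\pi\le\tfrac1{14}.\tag{4}$$

We compare $\pi$ with a Gaussian that is narrow only in the exceptional directions:
$$\nu=\mathcal N\big(x^*,\ \Pi+\kappa^{-1}(I-\Pi)\big),\qquad H=\mathrm{KL}(\nu\,\|\,\pi).$$
The variational inequality for relative entropy gives $H\ge\langle h,z-x^*\rangle-\Lambda(h)$. Taking $h=z-x^*$, we get
$$\|z-x^*\|^2\le2H.\tag{5}$$
If $\pi^+\propto\pi e^{-\psi}$, the definition of $H$ gives
$$H^+-H=\mathbb E_\nu\psi+\ln\mathbb E_\pi e^{-\psi}.\tag{6}$$

*Step 2: The mini-batches.* Suppose that $\phi$ is convex and $D_\phi(u+h,u)\le\frac\ell2\|h\|^2$ for all $u$ and all $h\in V$. For such $h$,
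$$0\le D_\phi(y+h,x)\le D_\phi(y,x)+\langle\nabla\phi(y)-\nabla\phi(x),h\rangle+\tfrac\ell2\|h\|^2.$$
Minimizing over $h\in V$ gives $\|\Pi(\nabla\phi(y)-\nabla\phi(x))\|^2\le2\ell D_\phi(y,x)$. Averaging this with the same bound for $x$ and $y$ exchanged gives
$$\|\Pi(\nabla\phi(y)-\nabla\phi(x))\|^2\le\ell\langle\nabla\phi(y)-\nabla\phi(x),y-x\rangle.\tag{7}$$
Both inequalities also hold for each $f_i$, with the identity in place of $\Pi$ and $\kappa$ in place of $\ell$. The first then yields the usual variance bound for a fresh mini-batch $I$:
$$\mathbb E\|\nabla f_I(y)-\nabla f_I(u)-\nabla F(y)+\nabla F(u)\|^2\le\frac{2\kappa}{|I|}D(u,y).\tag{8}$$

Next let $\hat q=\langle\hat e_1,y-x\rangle$, so that $\|\hat e_1\|^2\le\kappa\hat q$. With $0/0=0$, we claim that
$$\mathbb E\frac{\|\Pi\hat e_1\|^2}{\hat q}\le\ell+\frac\kappa b.\tag{9}$$
Put $c_i=\nabla f_i(y)-\nabla f_i(x)$, $q_i=\langle c_i,y-x\rangle\ge0$ and $\varphi(t)=\mathbb E_ie^{-tq_i}$. For $t\ge0$, the function $\phi=\frac1n\sum_ie^{-tq_i}f_i$ is convex. It satisfies $D_\phi\le D$, because every weight is at most 1 and every $f_i$ is convex. Hence (7), applied to $\phi$ and to the $f_i$, gives
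$$\|\mathbb E_i[e^{-tq_i}\Pi c_i]\|^2\le-\ell\varphi'(t),\qquad\mathbb E_i[e^{-tq_i}\|\Pi c_i\|^2]\le-\kappa\varphi'(t).$$
Now use $1/q=\int_0^\infty e^{-tq}dt$ and expand the square. By independence of the samples,
$$\begin{aligned}
\mathbb E\frac{\|\Pi\hat e_1\|^2}{\hat q}
&=\frac1b\int_0^\infty\mathbb E\Big[\Big\|\sum_{i\in I_1}\Pi c_i\Big\|^2e^{-t\sum_{i\in I_1}q_i}\Big]dt\\
&\le\int_0^\infty(-\varphi')\big(\kappa\varphi^{b-1}+(b-1)\ell\varphi^{b-2}\big)\,dt\le\frac\kappa b+\ell.
\end{aligned}$$
This proves (9).

*Step 3: The potential.* Put $\beta=2^{-30}=4\gamma^2$, and define
$$\chi=a\|g\|_\pi,\qquad\xi=g-\nabla F(x),\qquad Q=D(x^*,x)+\rho D(p,x),$$
$$\Gamma=\log_2\frac1{aK}+7\cdot\mathbb I\big[\chi<\tfrac1{40}\big].$$
The algorithm maintains $a\le1/K$ and $\chi\le1/40$. This is immediate at the start and after an acceptance. Step 4 checks it after a rejection. Our potential is the following sum of nonnegative terms:
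$$\mathcal E=1+\delta(x)+\delta(p)+H+\tfrac14aQ+18a^2\|\xi\|^2+\beta\Gamma.$$

In Steps 4–6 we condition on the state before a trial, which determines $w$ and $y$. The definition of $y$ reads
$$a(w-x^*)=(y-x)+\rho a(y-p)+a(y-x^*).\tag{10}$$

*Step 4: A rejected trial.* Let $X(u)=a\langle\hat e_1,u-w\rangle$ and $Z=\mathbb E_\pi e^{-X_+/8}\le1$. Under $\pi$, the variable $X$ has standard deviation $\sigma=a\|\hat e_1\|_\pi$. Its mean is $4\langle a\hat e_1,ag\rangle_\pi$, which is at most $\sigma/10$ in absolute value. By Fact B, or trivially if $\sigma=0$,
$$\pi(X\le0)\ge\tfrac1e-\tfrac1{10}>\tfrac14,\qquad\pi(X\ge\sigma/10)\ge\tfrac1e-\tfrac15>\tfrac16.$$
The first bound gives $Z\ge1/4$, and so $\pi^+\le4\pi$. Hence $\|g\|_{\pi^+}\le2\|g\|_\pi$ and $\chi^+\le\chi$, as required. If test 1 fails, then $\sigma>\gamma$, and the second bound gives
$$-\ln Z\ge\tfrac16(1-e^{-\gamma/80})\ge\gamma/512=32\beta.$$
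Also $\Gamma^+\le\Gamma+8$. Using (6) and $a^+=a/2$, a rejected trial satisfies
$$\mathcal E^+\le\mathcal E-\tfrac18aQ+\tfrac18\mathbb E_\nu X_++8\beta-32\beta\,\mathbb I[\text{test 1 fails}].\tag{11}$$
The tests are exchangeable. So, given rejection, test 1 fails with probability at least $1/2$.

We now bound $\mathbb E_\nu X_+$ without conditioning on rejection. For $\phi=f_{I_1}$ and any $u$,
$$\langle\hat e_1,u-y\rangle=D_\phi(u,x)-D_\phi(u,y)-D_\phi(y,x)\le D_\phi(u,x).$$
Write a point drawn from $\nu$ as $x^*+\zeta$. By (10),
$$X(x^*+\zeta)\le aD_\phi(x^*,x)+\rho aD_\phi(p,x)+a\langle\hat e_1,\zeta\rangle-\hat q.$$
The first two terms are nonnegative, and their sum has mean $aQ$. For the last two, use $(t-q)_+\le t^2/(4q)$ and
$$\mathbb E_\zeta\langle\hat e_1,\zeta\rangle^2\le\|\Pi\hat e_1\|^2+\|\hat e_1\|^2/\kappa\le\|\Pi\hat e_1\|^2+\hat q.$$
Together with (9), this gives
$$\mathbb E_{I_1}\mathbb E_\nu X_+\le aQ+\frac{a^2}4\Big(\ell+\frac\kappa b+1\Big)\le aQ+\tfrac34aK.\tag{12}$$

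*Step 5: An accepted trial.* Let $\bar e=\nabla F(y)-\nabla F(x)$ and $Y_j=18a^2\|\hat e_j-\bar e\|^2$. Let $Y$ be the median of $Y_1,\dots,Y_J$. Two majorities intersect, so some passing test $j$ has $Y_j\le Y$.

Since $\xi^+=v-\nabla F(y)$, we can write $av=h+r$, where
$$h=a(g+\hat e_j),\qquad r=a(\xi^+-\xi+\bar e-\hat e_j).$$
These vectors satisfy
$$\|h-ag\|_\pi\le\gamma,\qquad\|h\|_\pi\le\tfrac1{28},\qquad6\|r\|^2\le18a^2\|\xi^+\|^2+18a^2\|\xi\|^2+Y.\tag{13}$$
We treat the parts of $\mathcal E$ in turn.

(a) Put $W=D(x^*,y)+\rho D(p,y)$. The inner product of (10) with $\nabla F(y)$ gives
$$\delta(y)-\delta(x)+\rho a\big(\delta(y)-\delta(p)\big)+a\delta(y)=a\langle\nabla F(y),w-x^*\rangle-D(x,y)-aW.\tag{14}$$
The left side is $a\delta(y)$ plus the expected change of $\delta(x)+\delta(p)$.

(b) By (6), the definition of $w$, and (4),
$$\begin{aligned}
H^+-H&=a\langle v,x^*-w\rangle-4\langle h+r,ag\rangle_\pi+\Lambda(h+r)\\
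&\le a\langle v,x^*-w\rangle+2\|h-ag\|_\pi^2-2\chi^2+4\chi\|r\|+\|r\|^2\\
&\le a\langle v,x^*-w\rangle+2\gamma^2-\chi^2+5\|r\|^2.
\end{aligned}\tag{15}$$

(c) Let $U=a\langle v,u-z\rangle$. We have $\mathbb E_\pi e^{-U}\ge1$, and $t^2e^{-t}\le1+e^{-2t}$ for all real $t$. Applying (4) to $2h$ and $2r$,
$$a^2\|v\|_{\pi^+}^2\le\mathbb E_\pi[U^2e^{-U}]\le2e^{\Lambda(2av)}\le2e^{1/98}e^{4\|r\|^2}.$$
There are three cases for the new step size.

* If $a^+=1/(40\|v\|_{\pi^+})$, then $\chi^+=1/40$, and the last display gives $\log_2(a/a^+)\le6+3\|r\|^2$.
* If $a^+=2a$, then $\log_2(a/a^+)=-1$.
* If $a^+=1/K$, then $2aK\ge1$, so $\log_2(a/a^+)\le0\le-1+2aK$.

Since $7\cdot\mathbb I[\chi=1/40]\le11200\chi^2$, every case gives
$$\Gamma^+-\Gamma\le-1+2aK+11200\chi^2+3\|r\|^2.$$
Multiplying by $\beta$ and adding (15), we obtain
$$H^+-H+\beta(\Gamma^+-\Gamma)\le a\langle v,x^*-w\rangle-\tfrac\beta2+2\beta aK+6\|r\|^2.\tag{16}$$

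(d) Since $p^+\in\{p,y\}$ and $a^+\le2a$, we have
$$\tfrac14a^+Q^+\le\tfrac12aW,\qquad18(a^+)^2\|\xi^+\|^2\le72a^2\|\xi^+\|^2.$$
The mini-batch $I_0$ is independent of the tests. So, given the tests, $v$ has mean $\nabla F(y)$, and (8) gives
$$(18+72)\,a^2\,\mathbb E\|\xi^+\|^2\le\frac{180a\kappa}{KB}D(p,y)\le\tfrac12aW.$$

Add (14), (16) and the bounds in (d), and use (13). The inner products cancel in expectation. The terms $aW$ and $18a^2\|\xi\|^2$ also cancel. On acceptance, therefore,
$$\mathbb E[\mathcal E^++a\delta(y)\mid\text{tests}]\le\mathcal E-\tfrac14aQ-\tfrac\beta2+2\beta aK+Y-D(x,y).\tag{17}$$

*Step 6: Misleading tests.* Write $D_0=D(x,y)$. By (8), $\mathbb EY_j\le D_0/16$. If $D_0=0$, then $Y=0$. Otherwise, for $t\ge D_0$, Markov's inequality and a union bound over majorities give
$$\Pr(Y>t)\le2^J\Big(\frac{D_0}{16t}\Big)^{J/2}=2^{-J}\Big(\frac{D_0}t\Big)^{J/2}.$$
Integrating, we get $\mathbb E(Y-D_0)_+\le2^{-J}D_0$.

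Strong convexity gives $\|p-x\|^2\le4\mathcal E$. Since $\|w-z\|\le4\chi\le1/10$, it also gives, with (5),
$$\|w-x\|^2\le3\big(\tfrac1{100}+2H+2\delta(x)\big)\le6\mathcal E.$$
By convexity of the squared norm,
$$\|y-x\|^2\le\rho a\|p-x\|^2+a\|w-x\|^2\le10\rho a\mathcal E.$$
As $2^J\ge2^{11}\kappa^2$ and $\rho\le\kappa$, it follows that
$$\mathbb E(Y-D_0)_+\le5\kappa\rho2^{-J}a\mathcal E\le a\mathcal E/400.\tag{18}$$

Let $C=\beta/2+\mathbb I[\text{accept}]\,a\delta(y)$. Both (11) and (17) subtract at least $\frac18aQ$, which pays for the term $aQ$ in (12). Combining these three bounds with (18) yields
$$\mathbb E[\mathcal E^++C]\le\Big(1+\frac a{400}\Big)\mathcal E+\frac{aK}8.\tag{19}$$

*Step 7: Summation.* Index the trials by $t$, and split them into runs by cutting after each acceptance. Within a run, the step sizes halve. The first run therefore has total step size at most 2. Each later run has total at most four times the preceding accepted step. The accepted steps that are followed by another run sum to less than 32. Hence $\sum_ta_t\le130$ on every sample path.

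Next we bound $\mathcal E_1$. The formula for Gaussian relative entropy gives $H_1\le\delta_0+\frac k2\ln\kappa$. Since $\|x^*\|\le1+\delta_0$ and $\|g_1\|\le\kappa\|x^*\|$, we also have
$$a_1Q_1\le a_1\|g_1\|\|x^*\|\le\frac{1+\delta_0}{40},\qquad\Gamma_1\le13+\log_2\kappa+2\delta_0.$$
With $\xi_1=0$ and (3), these give
$$\mathcal E_1\le4\delta_0+2+\tfrac{k+1}2\ln\kappa\le4\delta_0+K.$$

The product $\prod_{i\le t}(1+a_i/400)$ is known before trial $t$ and lies in $[1,2]$. Divide (19) by it, sum over $t\le\min\{N,T\}$, and let $T\to\infty$. Since $\mathcal E\ge0$, monotone convergence gives
$$\frac\beta2\,\mathbb EN+\mathbb E\sum_{t\text{ accepted}}a_t\delta(y_t)\le2\Big(\mathcal E_1+\frac{130K}8\Big)\le8\delta_0+35K.$$
This proves the bound on $\mathbb EN$, so the stage ends almost surely. The accepted weights sum to at least 32. By convexity, the expected gap of the output in the original units is at most
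$$\frac\vartheta{32}(8\delta_0+35K)\le\frac{G'+G}4.\qquad\square$$

**Corollary 4.2** *Under Assumptions 1–3, AASGD-C satisfies*
$$\mathbb EF(\tilde x_s)-F(x^*)\le2^{-s}G_0\le2^{-s}\kappa\,[F(\tilde x_0)-F(x^*)].$$
*In expectation, each stage has $O(K)$ rounds and lists $O(nm+m\sqrt{n\kappa}+mJK)$ tasks. The term $mJK$ can be omitted if $K\le\sqrt\kappa$.*

**Proof:** By strong convexity and smoothness, $G_0$ lies between the initial gap and $\kappa$ times that gap. The rate follows from Theorem 4.1 by induction. The same theorem then gives $\mathbb EN=O(K)$ in every stage.

A trial lists $2m(B+Jb)$ tasks. Since $K\ge\rho J$,
$$K(B+Jb)\le2JK+\frac{360\kappa}\rho+\frac{576J\kappa}K\le2JK+\frac{936\kappa}\rho,$$
and $\kappa/\rho\le\sqrt{n\kappa}$. The accepted steps sum to at most 33. So a stage computes at most $1+33\rho$ full gradients in expectation, each with $nm$ tasks. It has at most $2N+1$ rounds. Finally, $K\le\sqrt\kappa$ implies $JK\le J\kappa/K\le\kappa/\rho$. □

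**Remarks:** (1) The two costs add because one relative entropy pays for both kinds of trial. The exceptional directions enter it only through the initial term $\frac k2\ln\kappa$.

(2) A single noisy cut need not be accurate. Convexity of the sampled components bounds the damage it does at $x^*$, and the slack $aW$ of the preceding accepted step pays for that damage.

(3) The sequential bound of [Meng *et al.*, 2016] has order $nm+m\min\{\kappa,n\sqrt{L_{max}/\mu}\}$, where $L_{max}$ is their coordinate Lipschitz constant. The bound $nm+m\sqrt{n\kappa}$ is of no larger order whenever $L\le nL_{max}$. We do not use $L_{max}$.

We now state the main theorem.

**Theorem 4.3** *Under Assumptions 1–4, take*
$$K=\sqrt{\ell/\mu}+(k+\rho)J,$$
*and let $0<\epsilon\le1/2$. After $S=\lceil\log_2(\kappa/\epsilon)\rceil$ stages, AASGD-C satisfies*
$$\mathbb EF(\tilde x_S)-F(x^*)\le\epsilon\,[F(\tilde x_0)-F(x^*)].$$
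*The expected number of partial gradients, including ignored ones, is*
$$O\Big(\big(nm+m\sqrt{n\kappa}+(\tau+mJ)K\big)\log\frac\kappa\epsilon\Big).$$
*The term $mJ$ can be omitted if $K\le\sqrt\kappa$. The delays may be chosen adversarially, with knowledge of all samples.*

**Proof:** Each update uses exactly the tasks listed for its round. The iterates therefore do not depend on the delays, and Corollary 4.2 gives the accuracy.

Suppose a round with $M$ tasks begins when $t$ results have arrived. Each arrival frees a worker, so the last task is handed out by the time $t+M-1$ results have arrived. By Assumption 4, all $M$ tasks have returned by arrival $t+M+\tau$. Thus the round costs at most $M+\tau$ evaluations. Summing over rounds and applying Corollary 4.2 proves the bound. □

For sparse data, suppose that $f_i(x)=\phi_i(x)+\frac{\mu_0}2\|x\|^2$, where $0\le\mu_0\le\mu$ and $\phi_i$ depends only on the coordinates in a set $S_i$. The frequency of a coordinate is the fraction of the sets $S_i$ that contain it. Sort the frequencies as $\Delta_1\ge\Delta_2\ge\cdots$, with $\Delta_j=0$ for $j>d$. Let $\omega=\sum_j\Delta_j$ be the average size of $S_i$.

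**Corollary 4.4** *Under Assumptions 1, 2 and 4, Theorem 4.3 holds for such data with*
$$K=O\Big(\min_{k\ge0}\big\{kJ+\sqrt{\Delta_{k+1}\kappa}\big\}+\rho J\Big)\le O\big((\omega\kappa J)^{1/3}+\rho J\big).$$
*The complexity bound keeps its sequential order as long as $\tau K\le nm+m\sqrt{n\kappa}$. For $P$ equally fast workers, where $\tau=P-1$, this is a linear speedup in gradient computation.*

**Proof:** Let $V$ consist of the vectors that vanish on the $k$ most frequent coordinates. Let $h_{S_i}$ agree with $h$ on $S_i$ and vanish elsewhere. Since $D_{\phi_i}\le D_{f_i}$, we have
$$D_{f_i}(x+h,x)=D_{\phi_i}(x+h_{S_i},x)+\tfrac{\mu_0}2\|h\|^2\le\tfrac L2\|h_{S_i}\|^2+\tfrac\mu2\|h\|^2.$$
For $h\in V$, the average of $\|h_{S_i}\|^2$ over $i$ is at most $\Delta_{k+1}\|h\|^2$. So Assumption 3 holds with $\ell=\mu+\Delta_{k+1}L$, which gives the first bound.

For the second, use $\Delta_{k+1}\le\omega/(k+1)$ and take $k=\lfloor(\omega\kappa/J^2)^{1/3}\rfloor$. The speedup statement follows from Theorem 4.3. □

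**Remark:** For $\tau\le nm$, we have $\tau\rho\le nm+m\sqrt{n\kappa}$. Also the choice $k=0$ gives $K=\tilde O(\sqrt\kappa)$, so $mJK=\tilde O(m\sqrt\kappa)$ for the best $k$. This yields the bound in the abstract. Taking $k=0$ and $\ell=L_F$ recovers (2) up to logarithms.

The next theorem shows that both $k$ and $\sqrt{\ell/\mu}$ are needed under Assumption 3. Its proof adapts the hidden-direction arguments of [Nemirovski, 1994; Woodworth and Srebro, 2016].

**Theorem 4.5** *Let $3\mu\le\ell\le L$, and suppose that*
$$M=\Big\lfloor\min\Big\{\sqrt{\kappa/35},\ \max\big\{k,\sqrt{\ell/(35\mu)}\big\}\Big\}\Big\rfloor\ge2.$$
*Fix $n,m,\tau$, and let $d$ be sufficiently large. Consider any randomized algorithm that receives at most $(M-1)(\tau+1)$ partial gradients from $\tau+1$ workers that return in turn. There is a problem satisfying Assumptions 1–3 on which, with probability at least $1/2$, its output $\hat x$ has*
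$$F(\hat x)-F(x^*)\ge\tfrac12[F(0)-F(x^*)].$$

**Proof:** Scale so that $\mu=1$. Draw uniformly random orthonormal vectors $v_1,\dots,v_M$. Put $\eta=1/(104M^3)$ and $R(x)=\sqrt{1+\|x\|^2}$. Let every $f_i$ equal
$$F(x)=\|x\|^2-\langle v_1,x\rangle+4M^2\sum_{j=2}^M(\psi_j(x))_+^2,\qquad\psi_j(x)=\langle v_{j-1}-v_j,x\rangle-2\eta R(x).$$

*Step 1: The assumptions.* The gradient of $F$ is locally Lipschitz. We have $\|\nabla R\|\le1$, $\|\nabla^2R\|\le1/R$ and $\psi_j\le\sqrt2R$. Therefore, almost everywhere,
$$\nabla^2F=2I+8M^2\sum_{j:\psi_j>0}(v_{j-1}-v_j)(v_{j-1}-v_j)^T+E,\qquad\|E\|\le8M^3\cdot13\eta=1.$$
The sum lies between $0$ and $4I$. So $F$ is 1-strongly convex and $35M^2$-smooth, and it is 3-smooth along the orthogonal complement of the $v_j$. By the choice of $M$, we have $35M^2\le\kappa$, and either $M\le k$ or $35M^2\le\ell$. Assumptions 1–3 follow.

*Step 2: The last direction is needed.* We have $F(0)=0$, and evaluating at $\frac1{2M}\sum_jv_j$ gives $F(x^*)\le-1/(4M)$.

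Suppose that $|\langle v_M,x\rangle|\le\eta R(x)$, and put $t=\langle v_1,x\rangle-2M\eta R(x)$. Then $\sum_j\psi_j(x)\ge t$. By the Cauchy–Schwarz inequality and $R(x)\le1+\|x\|^2$,
$$F(x)\ge\|x\|^2-2M\eta R(x)-t+4Mt_+^2\ge-2M\eta-\frac1{16M}\ge-\frac1{8M}\ge\tfrac12F(x^*).$$
Such a point retains at least half of the initial gap.

*Step 3: The last direction stays hidden.* Split the tasks into consecutive groups of $\tau+1$. Tasks in one group can depend only on results from earlier groups. Treat $\hat x$ as a query in group $M$.

Consider a simulation that answers group $j$ using $F$ with the terms $\psi_i$, $i>j$, deleted. In the simulation, a query $x$ in group $j$ depends only on $v_1,\dots,v_{j-1}$ and the algorithm's random seed. Given these, for each $i\ge j$,
$$\mathbb E\langle v_i,x\rangle^2\le\frac{\|x\|^2}{d-M}.$$
By Markov's inequality and a union bound, all such pairs satisfy $|\langle v_i,x\rangle|\le\eta R(x)$, except with probability at most $M^2(\tau+1)/(\eta^2(d-M))$. This is at most $1/2$ for large $d$.

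When these inequalities hold, every deleted term has zero gradient at the corresponding query. The simulation then agrees with the true run, and Step 2 applies to $\hat x$. Averaging over the $v_j$ gives a fixed problem with the stated property. □

**Remark:** Theorem 4.3 can be used with the given $(k,\ell)$ or with $(0,L)$. Together with Theorem 4.5, this identifies the delay term for $\tau\le nm$ as
$$\tau\min\{\sqrt\kappa,\ k+\sqrt{\ell/\mu}\},$$
up to logarithms. The lower bound hides the exceptional subspace. It does not show that Corollary 4.4 is optimal when the frequent coordinates are known.

## 5 Examples

We have run no experiments. To compare the guarantees, take $m=1$ and $\kappa=n$, so that the sequential complexity is $\tilde O(n)$. The table gives the largest order of delay for which each bound, evaluated from the feature frequencies, guarantees that complexity. Logarithms are omitted.

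| Feature frequencies | [Fang *et al.*, 2018], [Zhou *et al.*, 2021] | Baseline (2) | Corollary 4.4 |
|---|---|---|---|
| Zipf's law, $\Delta_j\approx1/j$ | $1$ | $n^{1/2}$ | $n^{2/3}$ |
| An intercept and $O(1)$ other features per sample | $1$ | $n^{1/2}$ | at least $n^{2/3}$ |
| $n^{1/4}$ dense features, the rest of frequency $n^{-1/2}$ | $1$ | $n^{1/2}$ | $n^{3/4}$ |

In every row $\Delta=1$, so the theorem of [Meng *et al.*, 2016] does not apply. In the last row, AASGD-C tolerates the same delay that (2) would give if the dense features were deleted. Nesting an accelerated method inside a cutting plane method gives $n^{1/4}\cdot n^{1/4}$ rounds there, which is no better than (2).

The result also covers dense data. If $D(x+h,x)\le\frac12h^TAh$ for a fixed symmetric matrix $A$, then Assumption 3 holds with $\ell$ equal to the $(k+1)$-th largest eigenvalue of $A$. The algorithm does not need the eigenvectors.

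## 6 Conclusions

We have shown that the cost of delay in accelerated finite-sum optimization need not be governed by the most frequent feature. Any $k$ directions can be set aside at an additive price of $\tilde O(\tau k)$, while the sequential complexity keeps its accelerated order. When these directions are unknown, the resulting delay term is optimal up to logarithms.

Two questions remain open. One is whether the master's integrals, and our large constants, can be replaced by a cheap update. The other is whether the exponent $1/3$ is optimal for sparse data with known supports.
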